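\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Pn}{\hat{\mathbb{P}}^{n}}
\newcommand{\Qm}{\hat{\mathbb{Q}}^{m}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\KLh}{\widehat{\mathsf{KL}}_{\mathcal{H}}}
\begin{document}

\title{Proving Consistency of the Kernel KL Estimator Using Importance Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ahuja's kernel estimator of the Kullback-Leibler divergence (KKLE) maximizes the empirical Donsker-Varadhan objective over a ball in a reproducing kernel Hilbert space. Its strong consistency was derived from uniform convergence of that objective over the ball. We give a proof that does without this step. Jensen's inequality with importance weights bounds the estimator from above, and one fixed function bounds it from below. Both bounds are built from sample averages, so the ordinary strong law of large numbers finishes the proof. The argument covers finite Gaussian radial bases as well as the infinite-dimensional Gaussian kernel, and it needs no smoothness of the density ratio.
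\end{abstract}

\section{Introduction}

Many tasks in statistics and machine learning require an estimate of the Kullback-Leibler (KL) divergence from samples, with mutual information as the best known example. A common approach is to maximize an empirical version of the Donsker-Varadhan (DV) objective \cite{dv}. The Mutual Information Neural Estimator (MINE) \cite{mine} does so over neural networks. Ahuja's KKLE \cite{ahuja} does so over a ball in a reproducing kernel Hilbert space (RKHS), where the problem is convex.

The main theorem of \cite{ahuja}, its Proposition 3, states that KKLE is strongly consistent. The proof is adapted from \cite{mine} and has two parts:
\begin{itemize}
\item Empirical process theory \cite{geer} shows that the empirical objective converges uniformly over the ball.
\item A universal approximation theorem \cite{park} shows that radial basis functions nearly attain the divergence.
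\end{itemize}

In this work we replace the first part by one application of Jensen's inequality. We weight the sample from the second distribution by the true density ratio, so that it imitates a sample from the first. The objective is then bounded by an affine function, whose maximum over a ball is explicit. The second part takes a few lines from the Stone-Weierstrass theorem.

The closest earlier work is that of Ruderman et al.\ \cite{ruderman}, which builds on \cite{nwj}. Our inequality \eqref{upper} is the easy half of their duality formula (their Theorem 2, with the indicator of a ball as regularizer). They left consistency for future work. Related formulas appear in \cite{dupuismao,birrell}, and duality is used to analyze one-sample problems in \cite{altun}. The fact that the true density ratio matches feature means is the basis of kernel mean matching \cite{huang}. Applying the Stone-Weierstrass theorem to Gaussians is also classical \cite{hartman,steinwart}. Our contribution is the observation that these ingredients prove the consistency theorem directly.

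\section{Problem Formulation and Approach}

Let $\PP$ and $\QQ$ be Borel probability distributions on a compact set $\Omega\subset\R^s$. As is implicit in \cite{ahuja}, their divergence is finite. Thus $r=d\PP/d\QQ$ exists, and
\[
\KL:=\KL(\PP\,\|\,\QQ)=\E_{\PP}[\log r]=\E_{\QQ}[r\log r],
\]
with $0\log 0=0$. These integrals converge absolutely because $r\log r\ge -1/e$.

Let $x_1,x_2,\dots$ be i.i.d.\ from $\PP$ and let $y_1,y_2,\dots$ be i.i.d.\ from $\QQ$. The empirical distributions of the first $n$ and the first $m$ terms are $\Pn$ and $\Qm$. Limits in $n,m$ are taken as $\min(n,m)\to\infty$.

We begin with two classical facts, \eqref{dvc} and \eqref{slln}. The proof in \cite{ahuja} assumes that $\log r$ is smooth and that the RKHS is finite-dimensional, and under those assumptions both facts are immediate. We prove them in general so that both assumptions can be dropped.

\subsection{Donsker-Varadhan Representation}

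For a bounded measurable function $T$ on $\Omega$, the DV objective and its empirical version are
\[
J(T)=\E_{\PP}[T]-\log\E_{\QQ}[e^T],\qquad
\hat J(T)=\E_{\Pn}[T]-\log\E_{\Qm}[e^T].
\]
We need only one direction of the DV representation (see \cite[Lemma 1.4.3]{dupuisellis}):
\begin{equation}
\sup_{f\in C(\Omega)}J(f)\ge\KL. \label{dvc}
\end{equation}
If $\log r$ is continuous, take $f=\log r$.

In general, let $T_L$ be $\log r$ clipped to $[-L,L]$. Since $|T_L|\le|\log r|$ and $e^{T_L}\le 1+r$, dominated convergence gives $J(T_L)\to\KL$ as $L\to\infty$. Now fix $L$. As $C(\Omega)$ is dense in $L^1(\QQ)$, some continuous functions $f_i$ converge to $T_L$ almost everywhere under $\QQ$, and hence under $\PP$. After clipping them to $[-L,L]$, bounded convergence gives $J(f_i)\to J(T_L)$. This proves \eqref{dvc}.

\subsection{Averages of Vectors}

If $\xi_1,\xi_2,\dots$ are i.i.d.\ in a separable Hilbert space and $\E\|\xi_1\|<\infty$, then
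\begin{equation}
\frac1n\sum_{i=1}^n\xi_i\to\E[\xi_1]\quad\text{almost surely.} \label{slln}
\end{equation}
In finite dimension this is the scalar strong law, applied to each coordinate.

The general case is due to Mourier \cite{mourier}. To prove it, assume $\E[\xi_1]=0$ and let $\Pi_d$ project onto the first $d$ vectors of an orthonormal basis. Almost surely, for every $d$,
\[
\Big\|\frac1n\sum_{i=1}^n\xi_i\Big\|
\le\Big\|\frac1n\sum_{i=1}^n\Pi_d\xi_i\Big\|+\frac1n\sum_{i=1}^n\|\xi_i-\Pi_d\xi_i\|
\longrightarrow\E\|\xi_1-\Pi_d\xi_1\|.
\]
By dominated convergence, the last quantity tends to $0$ as $d\to\infty$.

\subsection{KKLE}

Fix $M>0$. Let $k$ be a continuous positive semidefinite kernel on $\R^s$, with RKHS $\HH$ and feature map $\Phi(z)=k(\cdot,z)$. Every $T\in\HH$ satisfies $T(z)=\langle T,\Phi(z)\rangle_{\HH}$. The map $\Phi$ is continuous, so it is bounded on $\Omega$ and $\HH$ is separable. The estimator of \cite{ahuja} is
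\begin{equation}
\KLh=\KLh(\Pn\,\|\,\Qm)=\sup_{\|T\|_{\HH}\le M}\hat J(T). \label{kkle}
\end{equation}

\subsection{Bounding KKLE from Both Sides}

The first proposition shows that KKLE never overestimates in the limit.

\begin{proposition}\label{p:upper}
For every continuous kernel and every $M>0$, almost surely $\limsup_{n,m}\KLh\le\KL$.
\end{proposition}

\begin{IEEEproof}
Almost surely $\E_{\Qm}[r]\to1$, so for large $m$ we can define the importance weights
\[
w_j=\frac{r(y_j)}{r(y_1)+\dots+r(y_m)},\qquad j=1,\dots,m.
\]
Sums over $j$ run over the indices with $w_j>0$. For every $T$, Jensen's inequality gives
\[
\log\E_{\Qm}[e^T]\ \ge\ \log\sum_j w_j\frac{e^{T(y_j)}}{mw_j}
\ \ge\ \sum_j w_jT(y_j)-\sum_j w_j\log(mw_j).
\]
Insert this in \eqref{kkle}, write $T(z)=\langle T,\Phi(z)\rangle_{\HH}$, and use the Cauchy-Schwarz inequality:
\begin{equation}
\KLh\le\sum_j w_j\log(mw_j)
+M\Big\|\E_{\Pn}[\Phi]-\sum_j w_j\Phi(y_j)\Big\|_{\HH}. \label{upper}
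\end{equation}
By the definition of the weights, the right side equals
\[
\frac{\E_{\Qm}[r\log r]}{\E_{\Qm}[r]}-\log\E_{\Qm}[r]
+M\Big\|\E_{\Pn}[\Phi]-\frac{\E_{\Qm}[r\Phi]}{\E_{\Qm}[r]}\Big\|_{\HH}.
\]
By the strong law \eqref{slln}, this converges almost surely to $\KL+M\|\E_{\PP}[\Phi]-\E_{\QQ}[r\Phi]\|_{\HH}=\KL$.
\end{IEEEproof}

Since KKLE is a supremum, a lower bound needs only one good function. Fix any bandwidth $\sigma>0$ and put $G(z,c)=\exp(-\|z-c\|^2/(2\sigma^2))$.

\begin{proposition}\label{p:lower}
For every $\eta>0$ there is a finite sum $T_0=\sum_{l=1}^d b_lG(\cdot,c_l)$, with $b_l\in\R$ and $c_l\in\R^s$, such that $J(T_0)>\KL-\eta$.
\end{proposition}

\begin{IEEEproof}
By \eqref{dvc}, choose $f\in C(\Omega)$ with $J(f)>\KL-\eta/2$. The linear span of the functions $z\mapsto e^{z\cdot c/\sigma^2}$, $c\in\R^s$, is an algebra that contains the constants and separates points. The Stone-Weierstrass theorem says that any such algebra is uniformly dense in $C(\Omega)$. So some $h$ in the span is within $\eta/4$ of $f/G(\cdot,0)$ on $\Omega$.

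Put $T_0=G(\cdot,0)\,h$. It has the required form, because $G(z,0)e^{z\cdot c/\sigma^2}=G(z,c)/G(0,c)$. Since $G\le1$, we have $|T_0-f|\le\eta/4$ on $\Omega$. Replacing $f$ by $T_0$ therefore changes each of the two terms of $J$ by at most $\eta/4$.
\end{IEEEproof}

\subsection{Strong Consistency of KKLE}

\begin{definition}\label{d:cons}
KKLE is \emph{strongly consistent} if for every $\eta>0$ there is a kernel $k$ with the following property: almost surely, there is an $N$ such that
\begin{equation}
|\KLh(\Pn\,\|\,\Qm)-\KL(\PP\,\|\,\QQ)|\le\eta\quad\text{for all } n,m\ge N. \label{goal}
\end{equation}
\end{definition}

This is Definition 1 of \cite{ahuja} with the probability quantifier written out. As in any strong law, $N$ depends on the sample. The choice of kernel must include its amplitude, since $k\le1$ forces $\KLh\le2M$.

\begin{proposition}\label{p:main}
KKLE is strongly consistent. More precisely, for all $M,\sigma,\eta>0$ there are centers $c_1,\dots,c_d$ such that, for every sufficiently large $a$, each of the smooth kernels
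\[
k(z,z')=a^2\sum_{l=1}^dG(z,c_l)G(z',c_l)\qquad\text{and}\qquad k(z,z')=a^2G(z,z')
\]
has the property in Definition \ref{d:cons}.
\end{proposition}

\begin{IEEEproof}
Take $T_0$ and its centers from Proposition \ref{p:lower}. The RKHS of either kernel contains every $G(\cdot,c_l)$, and hence contains $T_0$. Multiplying a kernel by $a^2$ divides RKHS norms by $a$, so $\|T_0\|_{\HH}\le M$ for large $a$. Then $\KLh\ge\hat J(T_0)$, and $\hat J(T_0)\to J(T_0)$ by the scalar strong law. Together with Proposition \ref{p:upper}, this gives, almost surely,
\[
\KL-\eta<J(T_0)\le\liminf_{n,m}\KLh\le\limsup_{n,m}\KLh\le\KL,
\]
which implies \eqref{goal}.
\end{IEEEproof}

The first kernel is the finite Gaussian radial basis treated in \cite{ahuja}. The second is the infinite-dimensional case, which \cite{ahuja} addresses in a remark. The proof of the main theorem is now complete.

\subsection{Convergence for Fixed and Growing Radius}

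Inequality \eqref{upper} has two more consequences, neither of which was needed above. The first recovers the intermediate limit in the proof of \cite{ahuja}, so nothing is lost by our route. The second gives a choice of kernel and radius that does not depend on $\eta$, $\PP$ or $\QQ$.

\begin{proposition}\label{p:extra}
The following statements hold.
\begin{itemize}
\item For a fixed continuous kernel and fixed $M$, almost surely $\KLh\to\sup_{\|T\|_{\HH}\le M}J(T)$.
\item Let $k=G$ and suppose that $\rho=\E_{\QQ}[r^2]<\infty$. If $M=M_{n,m}$ is deterministic, $M\to\infty$ and $M^2/\min(n,m)\to0$, then $\KLh\to\KL$ in probability.
\end{itemize}
\end{proposition}

\begin{IEEEproof}
The ball is weakly sequentially compact, and weak convergence in it implies bounded pointwise convergence on $\Omega$. Hence $J$ has a maximizer $T_1$ on the ball, and $\KLh\ge\hat J(T_1)\to J(T_1)$. Put
\[
u=e^{T_1}/\E_{\QQ}[e^{T_1}],\qquad v=\E_{\PP}[\Phi]-\E_{\QQ}[u\Phi].
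\]
For $T$ in the ball, the derivative of $J$ at $T_1$ in the direction $T-T_1$ is $\langle T-T_1,v\rangle_{\HH}$, and it is at most $0$. Thus $M\|v\|_{\HH}=\langle T_1,v\rangle_{\HH}$. The proof of Proposition \ref{p:upper}, with $u$ in place of $r$, now gives
\[
\limsup_{n,m}\KLh\le\E_{\QQ}[u\log u]+\langle T_1,v\rangle_{\HH}=J(T_1).
\]

For the second statement, note that $\|\Phi(z)\|_{\HH}=1$ and $\E_{\Qm}[r\Phi]=\E_{\Qm}[r]\sum_jw_j\Phi(y_j)$. So the norm in \eqref{upper} is at most
\[
\|\E_{\Pn}[\Phi]-\E_{\PP}[\Phi]\|_{\HH}+\|\E_{\Qm}[r\Phi]-\E_{\QQ}[r\Phi]\|_{\HH}+|\E_{\Qm}[r]-1|.
\]
These terms are norms of centered i.i.d.\ averages, with second moments at most $1/n$, $\rho/m$ and $\rho/m$. The right side of \eqref{upper} therefore tends to $\KL$ in probability. Conversely, for each $\eta$ the function $T_0$ of Proposition \ref{p:lower} eventually lies in the ball, so $\liminf_{n,m}\KLh\ge\KL$ almost surely.
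\end{IEEEproof}

\section{Comparisons}

\subsection{Comparison with Earlier Proofs}

The proofs in \cite{ahuja,mine} control $\sup_T|\hat J(T)-J(T)|$. This takes a uniform law of large numbers for the functions $T$, another for the functions $e^T$, and a bound that carries the second through the logarithm. A self-contained version must also prove the uniform laws, for instance with finite nets.

Later work on related estimators aims at rates, and it needs more tools or more assumptions. Ghimire et al.\ \cite{ghimire} use covering numbers of RKHS balls. Arbel et al.\ \cite{arbel} treat the well-specified case.

Our proof has no nets, covering numbers or duality theorem. It makes no uniform statement about $e^T$ and does not use compactness of the ball. For a basis $\phi_1,\dots,\phi_d$, as in \cite{ahuja}, its only probabilistic input is the scalar strong law for $2d+3$ fixed functions: the $\phi_l$ under $\PP$, and $r\phi_l$, $r$, $r\log r$ and $e^{T_0}$ under $\QQ$.

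\subsection{Explaining the Simplification}

\begin{itemize}
\item Uniform convergence asks for $\hat J(T)$ to be accurate at every $T$. Consistency asks only that it be accurate at one good function and nowhere much larger than $\KL$. One weight vector certifies the latter for all $T$ at once. The weights depend on the unknown $r$, which is harmless because they occur only in the proof.
\item When $k\le1$, passing through the exponential and the logarithm with their Lipschitz constants costs a factor $e^{2M}$. Jensen's inequality removes both functions before any limit is taken. This is why \eqref{upper} is linear in $M$.
\end{itemize}

\section{Conclusion}

We proved the strong consistency of KKLE from Jensen's inequality, the strong law of large numbers and the Stone-Weierstrass theorem. The proof applies to every pair of distributions on a compact subset of $\R^s$ with finite divergence, and it treats finite and infinite Gaussian bases together.

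\end{document}
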